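\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Necessary and sufficient conditions for the maximal inequalities of diffusion processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum of the Ornstein-Uhlenbeck process up to a stopping time is comparable, in every moderate moment, with a deterministic function of that time. For general diffusions, only sufficient conditions for this property have been available. We give necessary and sufficient conditions, assuming that the function of time is moderate and that the diffusion does not explode. For a diffusion on the half-line started at a reflecting or entrance boundary, the criterion involves only the mean and variance of the hitting times. The $L^p$ inequality then holds exactly below an explicit critical exponent, which is either $1$ or $\infty$ when distance is measured by mean hitting time. For a regular diffusion on the whole line, we decide the moderate inequality, and the $L^p$ inequality for every $p$ except the critical one. For a positive recurrent nondegenerate diffusion in $\R^d$ with locally Lipschitz coefficients, an integral condition of Peskir's type is necessary and sufficient. For any strong Markov process with continuous paths, we also show that inequalities uniform in the starting point need only be checked at deterministic times and exit times.

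\medskip\noindent
\textbf{Keywords}: moderate function, stopping time, critical exponent, metastability, Gehring lemma

\medskip\noindent
\textbf{AMS Subject Classifications}: 60J60, 60G40, 60E15, 60H10
\end{abstract}

\section{Introduction}
The solution of
\[
dX_t=b(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=0,
\]
is the standard model of a particle subject to a force and to thermal noise. The greatest distance reached by time $t$ is $X^*_t=\sup_{s\le t}|X_s|$. One would like to estimate it from the elapsed time alone, even when the moment of observation depends on the path. In other words, one looks for a function $g$ such that
\begin{equation}\label{goal}
c_F\,\E F(g(\tau))\le \E F(X^*_\tau)\le C_F\,\E F(g(\tau))
\end{equation}
for all stopping times $\tau$, where $F$ is a power or another moderate function.

For Brownian motion, \eqref{goal} with $g(t)=\sqrt t$ is the Burkholder-Davis-Gundy (BDG) inequality \cite{Bu,RY}. It has a counterpart for processes with independent increments, due to Klass \cite{Kl}, and DeBlassie \cite{De} gave conditions on $b$ and $\sigma$ under which $L^p$ inequalities of this type hold. A restoring force can change $g$ completely. Graversen and Peskir \cite{GP} found that $g(t)=\log^{1/2}(1+t)$ works for the Ornstein-Uhlenbeck process when $F(x)=x$.

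Peskir \cite{Pe} then treated general one-dimensional diffusions, again with $F(x)=x$. For a nonnegative diffusion whose mean hitting time of $x$ is $u(x)$, his sufficient condition is
\begin{equation}\label{peskir}
\sup_{x>0}\frac{u(x)}{F(x)}\int_x^\infty\frac{dF(y)}{u(y)}<\infty .
\end{equation}
This condition is not necessary for general $F$, since for Brownian motion it excludes $F(x)=x^p$ with $p\ge2$. Higher powers were studied by Yan and Zhu \cite{YZ}. Jia and Zhao \cite{JZ} pointed out a gap in that argument and proved \eqref{goal} for the Ornstein-Uhlenbeck process and all moderate $F$, using good $\lambda$ inequalities. The method was extended to skip-free Markov chains by Jia \cite{Ji}, and to a class of ``controllable'' one-dimensional diffusions by Chen, Chen, Cheng and Jia \cite{CCCJ}. These works give sufficient conditions. They leave open which diffusions satisfy \eqref{goal}, and for which $F$.

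In this paper we answer this question, for moderate $g$, on the half-line (Theorem \ref{half}) and for positive recurrent nondegenerate diffusions in every dimension (Theorem \ref{erg}). In both cases the obstruction is metastability: a condition of type \eqref{peskir} is needed at those levels whose hitting time is nearly exponential, and only there. On the whole line, with no symmetry or recurrence assumption, we characterize the validity of \eqref{goal} for all moderate $F$ and determine the critical exponent, but we do not decide the inequality at that exponent (Theorem \ref{line}). The result on the half-line rests on a principle for arbitrary continuous strong Markov processes (Theorem \ref{test}). Its proof replaces the good $\lambda$ inequality by the integration argument of Gehring's lemma \cite{Ge}, which was used for weighted martingale inequalities in \cite{DM}. That argument needs no small constant, and so it loses nothing in the exponent.

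\section{Results}
Throughout, $(X,\P_x)$ is a time-homogeneous strong Markov process with infinite lifetime, relative to a right-continuous filtration. All stopping times refer to this filtration, and $\theta_t$ is the shift. We write
\[
\P=\P_0,\qquad X_t^*=\sup_{s\le t}|X_s|,\qquad T_r=\inf\{t\ge0:|X_t|\ge r\}.
\]
The symbol $\asymp$ denotes inequalities in both directions with constants independent of the stopping time or variable concerned. The constant $C$ may change from line to line.

\begin{definition}
A continuous nondecreasing $F:\R_+\to\R_+$ with $F(0)=0$ is \emph{moderate} if $F(2t)\le\gamma F(t)$ for some $\gamma\ge2$ and all $t$. A \emph{gauge} is an increasing homeomorphism of $\R_+$. A gauge $F$ is \emph{admissible} for $X$ if there is a moderate gauge $G$ such that
\begin{equation}\label{adm}
\E F(X^*_\tau)\asymp\E G(\tau)\qquad\text{for all stopping times }\tau .
\end{equation}
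The \emph{moderate maximal inequality} holds with gauge $g$ if \eqref{goal} holds for every moderate $F$. The \emph{$L^p$ inequality} is the case $F(x)=x^p$.
\end{definition}

We begin with the general principle. Here the state space is arbitrary, and $|\cdot|$ is any nonnegative measurable function on it for which $t\mapsto|X_t|$ is continuous.

\begin{theorem}\label{test}
Let $F$ and $G$ be gauges.

(a) Suppose that $\E_xF(X^*_t)\le K(F(|x|)+G(t))$ for all $x$ and all deterministic $t$. Then for $0<p<1+1/(2K)$, all $x$ and all stopping times $\tau$,
\[
\E_xF(X^*_\tau)^p\le C_{p,K}\big(F(|x|)^p+\E_xG(\tau)^p\big).
\]

(b) Suppose that $G$ is moderate with constant $\gamma$, and that $\E_xG(T_r)\le KF(r)$ whenever $|x|\le r$. Then for $0<p<1+1/(\gamma+\gamma K)$, all $x$ and all stopping times $\tau$,
\[
\E_xG(\tau)^p\le C_{p,K,\gamma}\,\E_xF(X^*_\tau)^p .
\]
\end{theorem}

In each part, the bound assumed follows from the conclusion with $p=1$. Each test is therefore necessary and sufficient, and each inequality improves itself to a higher exponent. The constants do not depend on the process or its dimension.

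Next, let $X$ be a non-explosive diffusion on $[0,\infty)$ which is regular on $(0,\infty)$ and for which $0$ is a reflecting or an entrance boundary. Examples are the Bessel and Cox-Ingersoll-Ross processes with non-absorbing origin, and the absolute value of a symmetric regular diffusion. Write the generator as $\frac{d}{dm}\frac{d}{ds}$, with scale function $s$ and speed measure $m$, and put
\[
u_0=1,\qquad u_{n+1}(x)=\int_0^x ds(y)\int_{[0,y]}u_n\,dm,\qquad \psi_\lambda=\sum_{n\ge0}\lambda^nu_n .
\]
It is classical \cite[Chapter 4]{IM} that $u=u_1$ is a gauge and that
\begin{equation}\label{classic}
\E_xT_y=u(y)-u(x),\qquad \E_xe^{-\lambda T_y}=\psi_\lambda(x)/\psi_\lambda(y),\qquad x\le y .
\end{equation}
Let $g=u^{-1}$. Expanding the second identity in $\lambda$ shows that
\[
\delta(x):=1-\frac{\operatorname{Var}T_x}{(\E T_x)^2}=\frac{2u_2(x)}{u(x)^2}\in(0,1].
\]
This quantity is small exactly when $T_x/u(x)$ is close to a standard exponential variable; its use as a measure of exponentiality goes back to Keilson \cite{Ke}. Our main result is the following.

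\begin{theorem}\label{half}
Let $X$ be such a diffusion on the half-line, let $F$ be a gauge, and put $\Phi=F\circ g$. The following are equivalent.
\begin{itemize}
\item[(i)] $F$ is admissible.
\item[(ii)] $\Phi$ is moderate, and $\E F(X^*_\tau)\asymp\E\Phi(\tau)$ for all stopping times $\tau$.
\item[(iii)] $\displaystyle\sup_{t>0}\frac1{\Phi(t)}\int_0^\infty\frac{dF(x)}{\psi_{1/t}(x)}<\infty$.
\item[(iv)] $\Phi$ is moderate, and there exist $R>1$ and $\varepsilon>0$ such that, for every $t>0$,
\[
\delta(g(Rt))\ge\varepsilon\qquad\text{or}\qquad\Phi(Rt)\le\tfrac R2\,\Phi(t).
\]
\end{itemize}
\end{theorem}

Peskir's condition \eqref{peskir} is what (iii) becomes when the series $\psi_\lambda$ is cut off after $1+\lambda u$. Condition (iv) says that $\Phi$ must grow strictly sublinearly at the metastable levels, and that any moderate growth is allowed elsewhere.

To identify the admissible powers, define, with $\sup\emptyset=1$,
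\[
\Lambda(R)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{g(Rt)}{g(t)}:\ t>0,\ \delta(g(Rt))<\varepsilon\Big\},\qquad R>1 .
\]

\begin{corollary}\label{crit}
In the setting of Theorem \ref{half}, if $g$ is not moderate, then no power is admissible. If $g$ is moderate, then $x^p$ is admissible if and only if
\[
0<p<p_*:=\sup_{R>1}\frac{\log R}{\log\Lambda(R)}\in(0,\infty],
\]
and in that case the $L^p$ inequality holds with gauge $g$. The moderate maximal inequality holds with some moderate gauge if and only if $g$ is moderate and $p_*=\infty$.
\end{corollary}

\begin{proof}
The first assertion is contained in (ii). Since $u_2$ is increasing, $\delta(g(t))\le R^2\delta(g(Rt))$, and hence $\Lambda(RR')\le\Lambda(R)\Lambda(R')$. If (iv) holds for $\Phi=g^p$, then $\Lambda(R)^p<R$. Conversely, if $\Lambda(R)^p<R$, then $\Lambda(R^n)^p<R^n/2$ for large $n$, which gives (iv). The passage from all powers to all moderate functions is Lemma \ref{leng} below.
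\end{proof}

When distance is measured by $u$, only two behaviors occur.

\begin{corollary}\label{dich}
In the setting of Theorem \ref{half}, exactly one of the following holds.
\begin{itemize}
\item[(A)] $\inf\delta>0$, and $\E G(u(X^*_\tau))\asymp\E G(\tau)$ for every moderate $G$.
\item[(B)] $\inf\delta=0$, and $\E u(X^*_\tau)^p\asymp\E\tau^p$ holds for $0<p<1$ and fails for $p\ge1$.
\end{itemize}
In particular, the single estimate $\E u(X^*_t)\le Ct$ at deterministic times implies all the inequalities in (A).
\end{corollary}

\begin{proof}
Take $F=u^p$, so that $\Phi(t)=t^p$. If $\inf\delta>0$, then (iv) holds for every $p$, and Lemma \ref{leng} gives (A). If $\inf\delta=0$, then (iv) says that $R^p\le R/2$ for some $R>1$, that is, $p<1$. Finally, the integral in (iii) equals $\int_0^\infty e^{-z}\E F(X^*_{tz})dz$, so the estimate at deterministic times gives (iii) with $p=1$.
\end{proof}

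\begin{example}
For the Ornstein-Uhlenbeck process, $\delta(0+)=1/3$ and $g$ is slowly varying at infinity. Thus $\Lambda\equiv1$ and $p_*=\infty$, as proved in \cite{JZ}. Now consider a particle in a logarithmic potential,
\[
dX_t=-\frac{\alpha X_t}{1+X_t^2}\,dt+dW_t .
\]
Here $s'(x)=(1+x^2)^\alpha$, $m(dx)=2(1+x^2)^{-\alpha}dx$ and $\delta(0+)=1/3$. As $x\to\infty$, the function $u$ is regularly varying, and integration gives
\[
\begin{array}{lll}
u\asymp x^2,&\delta\asymp1&\text{if }\alpha<1/2,\\
u\asymp x^2\log x,&\delta\asymp1/\log x&\text{if }\alpha=1/2,\\
u\asymp x^{1+2\alpha},&\delta\asymp x^{1-2\alpha}&\text{if }\alpha>1/2 .
\end{array}
\]
For $\alpha<1/2$ the moderate maximal inequality holds with gauge $\sqrt t$. For $\alpha\ge1/2$ the power $x^p$ is admissible exactly when $p<1+2\alpha$. So the critical exponent jumps from $\infty$ to $2$ at $\alpha=1/2$, although the drift is smooth and bounded.
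\end{example}

On the whole line, one side may be visited so rarely that it need not obey the same estimates as the other. This is measured by a weight that depends only on the scale function. Normalize $s(0)=0$, and for $x>0$ put
\[
H_p(x)=\inf_{0<z\le x}\big(s(x)-s(-z)\big)\left\{\frac{z^p}{-s(-z)}+\int_0^x\frac{py^{p-1}\,dy}{s(y)-s(-z)}\right\}.
\]
Define $H_p(-x)$ by the same formula with $s(\cdot)$ replaced by $-s(-\,\cdot)$.

\begin{theorem}\label{line}
Let $X$ be a non-explosive regular diffusion on $\R$ started at zero, and let $g$ be any moderate gauge. For $p>0$ consider the condition
\begin{equation}\label{Cp}
\sup_{x\ne0}\ \frac{\E_x\big(X^*_{g^{-1}(|x|)}\big)^p+\E_x\,g(T_{2|x|})^p}{H_p(x)}<\infty .
\end{equation}
The $L^p$ inequality with gauge $g$ implies \eqref{Cp}, and \eqref{Cp} implies the $L^q$ inequality with gauge $g$ for every $0<q<p$. Consequently, the moderate maximal inequality holds with gauge $g$ if and only if \eqref{Cp} holds for every $p>0$.
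\end{theorem}

Our last result extends the theorem of Jia and Zhao to ergodic diffusions in any dimension. No convexity, symmetry or reversibility is assumed.

\begin{theorem}\label{erg}
Let $X$ solve $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ in $\R^d$, with $X_0=0$. Assume that $b$ and $\sigma$ are locally Lipschitz, that $\sigma\sigma^{\mathsf T}$ is positive definite everywhere, and that $X$ is non-explosive and positive recurrent. Put $u(r)=\E T_r$ and $g=u^{-1}$. A moderate gauge $F$ is admissible if and only if
\begin{equation}\label{pesk2}
\sup_{r\ge1}\frac{u(r)}{F(r)}\int_r^\infty\frac{dF(y)}{u(y)}<\infty ,
\end{equation}
and then \eqref{adm} holds with $G=F\circ g$. The moderate maximal inequality holds with some moderate gauge if and only if every power satisfies \eqref{pesk2}. This is the case whenever $u(2r)/u(r)\to\infty$.
\end{theorem}

\section{Proof of Theorem \ref{test}}
A moderate function satisfies $F(s+t)\le\gamma(F(s)+F(t))$ and $F(\lambda t)\le\gamma\lambda^\kappa F(t)$ for $\lambda\ge1$, where $\kappa=\log_2\gamma$. We first record a form of Lenglart's domination principle \cite{Le}. It reduces moderate inequalities to $L^p$ inequalities throughout the paper.

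\begin{lemma}\label{leng}
Let $A$ and $B$ be nonnegative, continuous, nondecreasing adapted processes, with $B_0$ deterministic. Suppose that $\E A_\tau^p\le K\E B_\tau^p$ for all stopping times $\tau$. If $F$ is moderate with $\gamma<2^p$, then $\E F(A_\tau)\le C\E F(B_\tau)$ for all stopping times $\tau$.
\end{lemma}

\begin{proof}
For $r>B_0$, let $\rho$ be the first time at which $B$ reaches $r$. Then
\[
\P(A_\tau>r)\le\P(B_\tau\ge r)+r^{-p}\E A_{\tau\wedge\rho}^p\le(1+K)\E(1\wedge B_\tau/r)^p .
\]
The final bound is trivial for $r\le B_0$. Integrate it against $dF(r)$, and use
\[
\int_0^\infty(1\wedge y/r)^pdF(r)\le F(y)\Big(1+\sum_{k\ge0}2^{-kp}\gamma^{k+1}\Big).\qedhere
\]
\end{proof}

The next lemma takes the place of the good $\lambda$ lemma. Its proof follows Gehring \cite{Ge}.

\begin{lemma}\label{gehring}
Let $A$ and $B$ be random variables with values in $[0,\infty]$ such that
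\[
\E[(A-r)^+;B<r]\le Kr\,\P(A\ge r)\qquad\text{for all }r>0 .
\]
Then $\E A^p\le C_{p,K}\E B^p$ for $0<p<1+1/K$.
\end{lemma}

\begin{proof}
The hypothesis is inherited by $A\wedge n$, so we may assume that $A$ is bounded. Multiplying by $r^{p-2}$ and integrating over $r$, we obtain
\[
\E[A^ph(B/A);A>0]\le\frac Kp\E A^p,\qquad h(\eta)=\int_{\eta\wedge1}^1(1-z)z^{p-2}dz .
\]
The function $h$ is nonincreasing. Its limit at zero is $\infty$ if $p\le1$, and is $1/(p(p-1))$ if $p>1$. In either case we can choose $\eta>0$ with $a:=K/(ph(\eta))<1$. Then $\E[A^p;B\le\eta A]\le a\E A^p$, and so $\E A^p\le a\E A^p+\eta^{-p}\E B^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
For $r>0$ write $y=F^{-1}(r)$ and $t=G^{-1}(r)$. We verify the hypothesis of Lemma \ref{gehring} under $\P_x$.

(a) Take $A=F(X^*_\tau)$ and $B=F(|x|)\vee G(\tau)$. We may assume that $y>|x|$, since otherwise $\{B<r\}$ is empty. On $\{A>r,B<r\}$ we have $T_y\le\tau<t$, and hence $A\le F(X^*_t)\circ\theta_{T_y}$. The event $D=\{T_y\le\tau,\ T_y<\infty\}$ is determined at time $T_y$. By continuity, $|X_{T_y}|=y$ and $A\ge r$ on $D$. The strong Markov property gives
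\[
\E_x[(A-r)^+;B<r]\le\E_x\big[\E_{X_{T_y}}F(X^*_t);D\big]\le2Kr\,\P_x(A\ge r).
\]

(b) Take $A=G(\tau)$ and $B=F(X^*_\tau)$. The event $\{A>r,B<r\}$ is contained in $D=\{t<\tau\wedge T_y\}$, and on it
\[
A\le G(t+T_y\circ\theta_t)\le\gamma\big(r+G(T_y)\circ\theta_t\big).
\]
On $D$ we have $|X_t|<y$ and $A\ge r$. The Markov property at time $t$ gives
\[
\E_x[(A-r)^+;B<r]\le\gamma(1+K)r\,\P_x(A\ge r).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{half}}
Replacing $X$ by $u(X)$ and $F$ by $\Phi$ changes none of the four statements. We therefore assume in this section that $u(x)=x$ and $F=\Phi$. In particular, $m([0,x])\,ds(x)=dx$.

\begin{lemma}\label{hit}
Let $0\le x\le y$ and $y,t>0$.
\begin{itemize}
\item[(a)] $\P_x(T_y\le t)\le(x+t)/y$.
\item[(b)] If $x\le\delta(y)y/4$, then $\P_x(T_y\le t)\le4et/(\delta(y)y)$.
\item[(c)] $\psi_{1/t}(x)\le e^{x/t}$ and $\psi_{1/t}(x)\le1+x/t+\delta(y)(y/t)^2e^{y/t}$.
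\item[(d)] For moderate $G$, we have $\E_xG(T_y)\le CG(y)$ and $G(y)\le C\E G(T_y)$, with $C$ depending only on $G$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{classic} and the Markov property,
\[
y-x=\E_x(T_y\wedge t)+\E_x[y-X_t;T_y>t]\le t+y\P_x(T_y>t).
\]

(b) Put $v=\int_x^ym((x,z])\,ds(z)$. Since $w\le x+y1_{\{w>x\}}$ on $[0,y]$, we have $u_2(y)\le xy+yv$. Thus $v\ge\delta(y)y/2-x\ge\delta(y)y/4$. Moreover, $\psi_\lambda$ is increasing, so
\[
\psi_\lambda(y)-\psi_\lambda(x)=\lambda\int_x^yds(z)\int_{[0,z]}\psi_\lambda\,dm\ge\lambda v\,\psi_\lambda(x).
\]
It follows that $\P_x(T_y\le t)\le e\,\E_xe^{-T_y/t}\le et/v$.

(c) Each $u_n$ is nondecreasing, so $u_{n+1}(x)\le\int_0^xu_n(z)dz$. By induction, $u_n(x)\le x^n/n!$ and $u_{n+2}(x)\le u_2(y)x^n/n!$. Summing the series gives both bounds.

(d) For all $x\le y$ we have $\P_x(T_y>2y)\le1/2$, and therefore $\P_x(T_y>2ny)\le2^{-n}$. This gives the first bound. The second follows from $\P(T_y>y/2)\ge1/2$, which is a case of (a).
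\end{proof}

We also need a local version of a lemma of Bari and Stechkin \cite{BS}.

\begin{lemma}\label{real}
Let $\Phi$ be a gauge, $K\ge1$, $R=(2K)^K$ and $y>0$. Suppose that
\[
\int_0^y(1\wedge t/x)\,d\Phi(x)\le K\Phi(t)\qquad\text{for all }t\in[y/R,y].
\]
Then $\Phi(y)\le\frac R2\Phi(y/R)$.
\end{lemma}

\begin{proof}
Integration by parts shows that the left side equals $tJ(t)$, where
\[
J(t)=\frac{\Phi(y)}y+\int_t^y\frac{\Phi(x)}{x^2}dx .
\]
The hypothesis gives $J'(t)=-\Phi(t)/t^2\le-J(t)/(Kt)$. Hence
\[
\frac{\Phi(y)}y=J(y)\le R^{-1/K}J(y/R)\le\frac1{2K}\cdot\frac{K\Phi(y/R)}{y/R}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{half}]
Clearly (ii) implies (i).

\emph{(i) implies (iii).} Lemma \ref{hit}(d) and \eqref{adm} with $\tau=T_y$ give $G(y)\le C\Phi(y)$. By \eqref{classic}, Fubini's theorem and \eqref{adm} at deterministic times,
\[
\int_0^\infty\frac{d\Phi(x)}{\psi_{1/t}(x)}=\int_0^\infty e^{-z}\E\Phi(X^*_{tz})\,dz\le C\int_0^\infty e^{-z}G(tz)\,dz\le CG(t)\le C\Phi(t).
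\]

\emph{(iii) implies (iv).} Let $K\ge1$ bound the supremum in (iii). The first bound in Lemma \ref{hit}(c) gives $e^{-2}\Phi(2t)\le K\Phi(t)$, so $\Phi$ is moderate. Put $R=(6K)^{3K}$ and $\varepsilon=R^{-2}e^{-R}$, and suppose that $\delta(y)<\varepsilon$. For $x\le y$ and $t\in[y/R,y]$, the second bound gives
\[
\psi_{1/t}(x)\le2+x/t\le3(1\vee x/t).
\]
Thus Lemma \ref{real} applies with $3K$ in place of $K$, and $\Phi(y)\le\frac R2\Phi(y/R)$.

\emph{(iv) implies (ii).} We apply Theorem \ref{test} with $F=G=\Phi$. The hypothesis of part (b) is Lemma \ref{hit}(d). To check that of part (a), fix $x\ge0$ and $t>0$, and put
\[
r=x\vee t,\qquad y_k=R^kr,\qquad a_k=\Phi(y_k)\P_x(T_{y_k}\le t),\qquad k\ge0 .
\]
Choose $\Gamma\ge1$ with $\Phi(Rz)\le\Gamma\Phi(z)$ for all $z$, and $n\ge1$ with $R^{-n}\le\varepsilon/4$. The process must pass $y_j$ before $y_k$ when $j<k$, so
\[
\P_x(T_{y_k}\le t)\le\P_x(T_{y_j}\le t)\,\P_{y_j}(T_{y_k}\le r).
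\]
Let $k\ge n$. If $\Phi(y_k)\le\frac R2\Phi(y_{k-1})$, then Lemma \ref{hit}(a) with $j=k-1$ yields
\[
a_k\le\tfrac12(1+R^{1-k})\,a_{k-1}.
\]
Otherwise $\delta(y_k)\ge\varepsilon$ by (iv), and Lemma \ref{hit}(b) with $j=k-n$ yields
\[
a_k\le4e\varepsilon^{-1}\Gamma^nR^{-k}\,a_{k-n}.
\]
Hence there is $k_0\ge n$, independent of $x$ and $t$, such that
\[
a_k\le\max\big\{\tfrac34a_{k-1},\ (\tfrac34)^na_{k-n}\big\}\qquad\text{for }k>k_0 .
\]
Since $a_k\le\Gamma^k\Phi(r)$ for $k\le k_0$, induction gives $a_k\le C(3/4)^k\Phi(r)$ for all $k$. Therefore
\[
\E_x\Phi(X^*_t)\le\Phi(r)+\Gamma\sum_{k\ge0}a_k\le C(\Phi(x)+\Phi(t)).
\]
Theorem \ref{test}, with $x=0$ and $p=1$, now gives (ii).
\end{proof}

\section{Proof of Theorem \ref{line}}
Let $S_y$ be the hitting time of the point $y$. For fixed $x>0$ and $0<z\le x$, put
\[
\pi(z)=\P(S_x<S_{-z}),\qquad N(z)=\int_0^x\frac{py^{p-1}\,dy}{\P_y(S_x<S_{-z})},\qquad h(z)=\frac{z^p}{\pi(z)}+N(z).
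\]
Since
\[
\P_y(S_x<S_{-z})=\frac{s(y)-s(-z)}{s(x)-s(-z)},
\]
we have $H_p(x)=\inf_zh(z)$. The function $\pi$ is continuous and increasing with $\pi(0+)=0$, while $N$ is decreasing and $N\ge x^p$. The following lemma shows that $H_p(x)$ bounds from below the cost of reaching $x$, per unit of probability.

\begin{lemma}\label{price}
For every $x\ne0$ and every stopping time $\tau$,
\[
H_p(x)\,\P\big(T_{|x|}\le\tau,\ X_{T_{|x|}}=x\big)\le C_p\,\E(X^*_\tau\wedge|x|)^p .
\]
\end{lemma}

\begin{proof}
By reflection we may take $x>0$, and we may replace $\tau$ by $\tau\wedge T_x$. Put $D=\{S_x\le\tau\}$, $\beta=\P(D)$ and $Q=\E(X^*_\tau)^p$, and assume that $\beta>0$. The increments of $z\mapsto\P(D,S_x<S_{-z})$ are bounded by those of $\pi$. This function therefore increases continuously from $0$ to $\beta$ on $(0,x]$, and it equals $\beta/2$ at some $z_0<x$.

For $0<y<x$, the strong Markov property at $S_y$ gives
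\[
\beta/2\le\P(X^*_\tau\ge y)\,\P_y(S_x<S_{-z_0}).
\]
Integrating over $y$, we find that $N(z)\le N(z_0)\le2Q/\beta$ for all $z\ge z_0$.

Next put $z_j=2^jz_0\wedge x$ and $L=\min_{z_0\le z\le x}z^p/\pi(z)$. The remaining half of $D$ is the union, over $j$ with $z_j<x$, of the events $D\cap\{S_{-z_j}<S_x<S_{-z_{j+1}}\}$. We use the strong Markov property at $S_{-z_j}$ and the bound $\P_{-z_j}(S_x<S_{-z_{j+1}})\le\pi(z_{j+1})$. This gives
\[
\frac\beta2\le\sum_{j:\,z_j<x}\P(X^*_\tau\ge z_j)\,\pi(z_{j+1})\le\frac1L\sum_{j\ge0}(2^{j+1}z_0)^p\,\P(X^*_\tau\ge2^jz_0)\le\frac{C_pQ}{L}.
\]
Evaluating $h$ at a point where $L$ is attained, we obtain $H_p(x)\le2(C_p+1)Q/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
\emph{Necessity.} Assume the $L^p$ inequality. By reflection it suffices to consider $x>0$. Fix $0<z\le x$, and put $\rho=S_x\wedge S_{-z}$ and $D=\{X_\rho=x\}$. Then $\P(D)=\pi(z)$ and
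\[
\E(X^*_\rho)^p\le z^p+\int_0^xpy^{p-1}\P(S_y<S_{-z})\,dy=\pi(z)h(z).
\]
Let $t=g^{-1}(x)$ and $\tau=\rho+t1_D$, which is a stopping time. Using both halves of the $L^p$ inequality, and the fact that $g$ is moderate, we get
\[
\pi(z)\E_x(X^*_t)^p\le\E(X^*_\tau)^p\le C\E g(\tau)^p\le C\big(\E g(\rho)^p+\pi(z)x^p\big)\le C\pi(z)h(z).
\]
Next let $\tau'=T_{2x}$ on $D$ and $\tau'=\rho$ off $D$. This is again a stopping time, and
\[
\pi(z)\E_xg(T_{2x})^p\le\E g(\tau')^p\le C\E(X^*_{\tau'})^p\le C\pi(z)h(z).
\]
Dividing by $\pi(z)$ and minimizing over $z$ proves \eqref{Cp}.

\emph{Sufficiency.} Assume \eqref{Cp} and let $0<q<p$. By monotone convergence we may assume that $\tau\le T_n$ for some $n$, so that $A=X^*_\tau$ is bounded.

For $R>1$ and $r>0$, apply the strong Markov property at $T_r$, Markov's inequality, \eqref{Cp} and Lemma \ref{price}:
\[
\begin{split}
\P(A>Rr,\ g(\tau)\le r)&\le\frac{C}{(Rr)^p}\sum_{x=\pm r}H_p(x)\,\P(T_r\le\tau,\ X_{T_r}=x)\\
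&\le\frac{C}{(Rr)^p}\,\E(A\wedge r)^p .
\end{split}
\]
Integration against $qr^{q-1}dr$ yields
\[
R^{-q}\E A^q\le\E g(\tau)^q+CR^{-p}\frac{p}{p-q}\E A^q .
\]
Taking $R$ large proves the upper bound.

For the lower bound, put $\Delta_k=T_{2^{k+1}}-T_{2^k}$ and
\[
Z=\sum_{k\in\mathbb Z}2^{k(q-p)}g(\Delta_k)^p\,1_{\{T_{2^k}\le\tau\}} .
\]
The strong Markov property, \eqref{Cp} and Lemma \ref{price} give
\[
\E Z\le C\sum_k2^{k(q-p)}\E(A\wedge2^k)^p\le C\E A^q .
\]
By regularity, $T_r\to0$ as $r\downarrow0$. In particular $\tau=0$ on $\{A=0\}$. If $2^\nu\le A<2^{\nu+1}$, then for every $\eta>0$,
\[
\tau\le\sum_{k\le\nu}\Delta_k\le C_\eta\sup_{k\le\nu}2^{\eta(\nu-k)}\Delta_k .
\]
Recall that $g(\lambda t)\le\gamma\lambda^\kappa g(t)$ for $\lambda\ge1$, and choose $\eta=(p-q)/(\kappa p)$. Then $g(\tau)^p\le CA^{p-q}Z$. By H\"older's inequality,
\[
\E g(\tau)^q\le C(\E A^q)^{1-q/p}(\E Z)^{q/p}\le C\E A^q .
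\]
The last assertion of the theorem follows from Lemma \ref{leng}.
\end{proof}

\section{Proof of Theorem \ref{erg}}
Let $\mathcal L$ be the generator and $U$ the closed unit ball. We use the following standard facts \cite[Chapters 3 and 4]{Kh}.
\begin{itemize}
\item The function $v_r(x)=\E_xT_r$ is continuous, vanishes for $|x|\ge r$, and is a $C^2$ solution of $\mathcal Lv_r=-1$ in $\{|x|<r\}$. The function $u(r)=v_r(0)$ is a gauge.
\item The mean hitting time of $\{|x|\le1/2\}$ is finite, and outside that ball it is a $C^2$ solution of the same equation.
\item The time averages of the law of $X_t$ converge to an invariant probability measure $\mu$.
\end{itemize}
Multiplying the mean hitting time by a smooth cutoff, we obtain $V\in C^2(\R^d)$ with $V\ge0$ such that $\chi=\mathcal LV+1$ vanishes outside $U$, and $V$ dominates the mean hitting time of $U$.

For $r\ge1$ put $M_r=\max_Uv_r$ and $w_r=M_r+V-v_r$. The strong Markov property at the hitting time of $U$ shows that $w_r\ge0$. Also $\mathcal Lw_r=\chi$ in $\{|x|<r\}$, and $\min_Uw_r\le\max_UV$. For $N\ge1$ and $r\ge2N$, the Harnack inequality \cite[Theorems 9.20 and 9.22]{GT} gives
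\[
\sup_{|x|\le N}w_r\le C_N\Big(\inf_{|x|\le N}w_r+\|\chi\|_\infty\Big).
\]
For $r<2N$ we simply have $w_r\le M_{2N}+V$. After enlarging $C_N$, it follows that for all $r\ge1$ and $|x|\le N$,
\begin{equation}\label{harn}
w_r(x)\le C_N,\qquad v_r(x)\ge u(r)-C_N,\qquad u(r)\le M_r\le Cu(r).
\end{equation}

\begin{lemma}\label{large}
Let $\tau$ be a stopping time and $D=\{T_1\le\tau\}$.
\begin{itemize}
\item[(a)] $\P(T_r\le\tau)\le C\,\E\big[1\wedge\frac{1+\tau}{u(r)};D\big]$ for $r\ge1$.
\item[(b)] $\P(\tau>T_1+t)\le C\,\E\big[1\wedge\frac{u(X^*_\tau)}t;D\big]$ for $t\ge u(1)$.
\item[(c)] For each $R\ge1$ there is $t_0$ such that $\E e^{-T_r/t}\ge\frac14\big(1\wedge\frac t{u(r)}\big)$ whenever $t\ge t_0$ and $u(r)\le Rt$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\rho=\tau\wedge T_r\wedge(T_1+u(r))$. On $D$, apply It\^o's formula to $w_r$ between $T_1$ and $\rho$. Since $w_r\ge u(r)$ on $\{|x|=r\}$, \eqref{harn} gives
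\[
u(r)\P(D,\rho=T_r)\le\E[w_r(X_\rho);D]\le C\,\E[1+\tau\wedge u(r);D].
\]
If $T_r\le\tau$, then $D$ occurs and either $\rho=T_r$ or $\tau>u(r)$. This proves (a).

(b) Put $\rho=\tau\wedge T_{g(t)}$. It\^o's formula for $V$ gives
\[
\E[\rho-T_1;D]\le C\P(D)+C\,\E\Big[\int_{T_1}^{\rho}1_U(X_s)ds;D\Big].
\]
Split the integral at the times $T_{r_k}$, where $r_k=g(2^ku(1))$ and $k\ge0$. From any starting point, the mean time spent in $U$ before $T_{r_{k+1}}$ is at most $M_{r_{k+1}}\le C2^k$. Hence
\[
\E[\rho-T_1;D]\le C\sum_{k\ge0}2^k\P(T_{r_k}\le\rho)\le C\,\E[u(X^*_\tau)\wedge t;D].
\]
If $\tau>T_1+t$, then $D$ occurs and either $\rho-T_1>t$ or $u(X^*_\tau)\ge t$. Markov's inequality now proves (b).

(c) We shall take $t_0\ge u(1)$, so by monotonicity in $r$ it suffices to treat $r\ge1$. Write $\ell=\E e^{-T_r/t}$ and $u=u(r)$. It\^o's formula for $e^{-s/t}v_r(X_s)$ gives
\[
u=\E\int_0^{T_r}t^{-1}e^{-s/t}\big(t+v_r(X_s)\big)ds .
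\]
By \eqref{harn}, $v_r(x)\ge u-C_N-u1_{\{|x|>N\}}$ for all $x$. Therefore
\[
u\ge(1-\ell)(t+u)-C_N-u\,\eta_N(t),\qquad\eta_N(t)=\int_0^\infty t^{-1}e^{-s/t}\P(|X_s|>N)ds .
\]
As $t\to\infty$, $\eta_N(t)\to\mu(|x|>N)$. Choose $N$, and then $t_0\ge4C_N\vee u(1)$, so that $\eta_N(t)\le1/(4R)$ for $t\ge t_0$. When $u\le Rt$ we obtain $\ell(t+u)\ge t/2$, which proves (c).
\end{proof}

\begin{lemma}\label{small}
We have $g(t)\asymp\sqrt t$ for $t\le1$. For every moderate $F$ and all stopping times $\tau\le T_1$,
\[
\E F(X^*_\tau)\asymp\E F(\sqrt{\tau\wedge1}).
\]
\end{lemma}

\begin{proof}
Near zero, $\mathcal L|x|^2$ lies between two positive constants. It\^o's formula thus gives $u(r)\asymp r^2$ for small $r$, which is the first assertion.

For the second, Lemma \ref{leng} allows us to take $F(x)=x^p$. Up to time $T_1$ the drift is bounded, and the total quadratic variation of $X$ at time $t$ is comparable with $t$. By the BDG inequality,
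\[
\E(X^*_\tau)^p\le\E(X^*_{\tau\wedge1})^p+\P(\tau>1)\le C\E(\tau\wedge1)^{p/2},
\]
and for $0<h\le1$,
\[
\E(\tau\wedge h)^{p/2}\le C\E(X^*_\tau)^p+Ch^{p/2}\E(\tau\wedge h)^{p/2}.
\]
Fix $h$ with $Ch^{p/2}\le1/2$, and use $\tau\wedge1\le(\tau\wedge h)/h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{erg}]
Put $\Phi=F\circ g$. After a change of variable, \eqref{pesk2} is equivalent to
\begin{equation}\label{pesk3}
\int_0^\infty(1\wedge t/y)\,d\Phi(y)\le C\Phi(t)\qquad\text{for }t\ge u(1).
\end{equation}

\emph{Sufficiency.} By \eqref{pesk3}, $\Phi(2t)\le2C\Phi(t)$ for $t\ge u(1)$. By Lemma \ref{small}, $\Phi(t)\asymp F(\sqrt t)$ for $t\le1$. So $\Phi$ is moderate, and
\begin{equation}\label{loc}
F(1)\P(D)\le\E F(X^*_{\tau\wedge T_1})\asymp\E\Phi(\tau\wedge T_1\wedge1),
\end{equation}
where $D=\{T_1\le\tau\}$. Lemma \ref{large}(a), \eqref{pesk3} and \eqref{loc} give
\[
\begin{split}
\E F(X^*_\tau)&\le\E F(X^*_{\tau\wedge T_1})+\int_1^\infty\P(T_r\le\tau)\,dF(r)\\
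&\le C\E\Phi(\tau)+C\E[\Phi(u(1)+1+\tau);D]\le C\E\Phi(\tau).
\end{split}
\]
For the lower bound, write
\[
\tau=(\tau\wedge T_1\wedge1)+(\tau\wedge T_1-1)^++(\tau-T_1)^+ .
\]
Since $\Phi$ is moderate, we may treat the three terms separately. The first is controlled by \eqref{loc}. The time $T_1$ has geometric tails uniformly in the starting point, so the Markov property at time $1$ gives
\[
\E\Phi((\tau\wedge T_1-1)^+)\le C\P(\tau\wedge T_1>1)\le C\E\Phi(\tau\wedge T_1\wedge1).
\]
For the third term, Lemma \ref{large}(b) and \eqref{pesk3} give
\[
\E\Phi((\tau-T_1)^+)\le F(1)\P(D)+\int_{u(1)}^\infty\P(\tau>T_1+t)\,d\Phi(t)\le C\E F(X^*_\tau).
\]

\emph{Necessity.} Assume \eqref{adm} with a moderate gauge $G$. Lemma \ref{large}(a), at deterministic times, provides $c>0$ such that $\P(T_r>cu(r))\ge1/2$ for large $r$. Taking $\tau=T_r$ in \eqref{adm}, we deduce that $G(t)\le C\Phi(t)$ for large $t$. Hence there is $K\ge1$ such that, for large $t$,
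\[
\int_0^\infty\E e^{-T_r/t}\,dF(r)=\int_0^\infty e^{-z}\E F(X^*_{tz})\,dz\le CG(t)\le K\Phi(t).
\]
Put $R=(8K)^{4K}$. By Lemma \ref{large}(c), the hypothesis of Lemma \ref{real} holds for all large $y$, with $4K$ in place of $K$. Thus $\Phi(Rt)\le\frac R2\Phi(t)$ for large $t$, and so
\[
t\int_t^\infty\frac{d\Phi(y)}y\le\sum_{k\ge0}R^{-k}\Phi(R^{k+1}t)\le R\,\Phi(t).
\]
This proves \eqref{pesk3} for large $t$, and the remaining $t\ge u(1)$ follow by continuity.

The statement about the moderate maximal inequality follows from Lemma \ref{leng}. Finally, if $u(2r)/u(r)\to\infty$, then splitting the integral in \eqref{pesk2} into dyadic intervals shows that every power satisfies it.
\end{proof}

\end{document}
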